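# Sharp Sample Complexity Estimates for Statistical Learning Control with Controllers of Unrestricted Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential learning control samples plants until the empirical cost is accurate for every candidate controller. We determine how long this takes when the candidates are all linear controllers and the cost is a normalized closed-loop $H_\infty$ norm. For scalar plants with $L$-Lipschitz frequency responses, accuracy $\varepsilon$ takes of order $L\varepsilon^{-3}$ plants. If the norm is clipped at a fixed level, the exact exponent for $m$ inputs and $p$ outputs is $\max\{2,m+p-\frac12\}$. The Rademacher bootstrap attains these rates, and no stopping time improves them. Design can stop much earlier. Without clipping, a slightly detuned empirical minimizer is $\varepsilon$-optimal among all controllers after $(m+p)^2L\varepsilon^{-2}$ plants, up to logarithms.

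**keywords:** Statistical Learning, Rademacher bootstrap, Robust Control, Sample Complexity, Metric entropy.

## 1 Introduction

Randomized robust control replaces an uncertain plant by a finite sample of plants and tunes the controller on that sample. Koltchinskii, Abdallah, Ariola, Dorato and Panchenko [1] proposed to let the data choose the sample size. Their rule doubles the sample until a Rademacher average shows that empirical and true costs are uniformly close. They apply it to a controller with four parameters, but the rule itself never refers to a parametrization. Suppose that it is run on *all* linear controllers. When does it stop, and does the designer have to wait that long?

The standard estimates do not answer these questions. Those based on VC theory [2, 3, 4] and on convex scenario programs [5] grow with the number of design variables. Later methods avoid this count through a posteriori certificates [6], calibrated uncertainty sets [7], norm and margin conditions [8], or priors on the controllers [9]. To our knowledge, none of them gives sharp rates for the class of all linear controllers.

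We obtain such rates, and find that uniform accuracy and design have different exponents. The exponent for uniform accuracy grows with the number of inputs and outputs, while design needs only the exponent 2 of Monte Carlo evaluation of a single controller. The difference is caused by narrow resonances, which can harm selected plants but cannot help any plant much. Damping them removes most of the complexity of the class at almost no cost in performance.

We use the generalized stability margin of loop shaping [10] and its description by angles between graphs [11, 12]. Measuring the complexity of a system by the variation of its frequency response is due to Vinnicombe [12], and finite coverings in his metric were studied in [13]. The entropy estimates build on Kolmogorov and Tikhomirov [14] and Bronshtein [15]. Our damping operation is the classical dilation of analytic functions. In other settings, it is known that empirical minimization can be suboptimal [16] and that learning can succeed without uniform convergence [17].

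Section 2 states the estimates and the design algorithm. Section 3 returns to the aircraft example of [1], and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Sequential Learning Algorithms

We use the variable $z=(1-s)/(1+s)$, so that stability means having no poles in the closed unit disc $\mathbb D$. The unit circle is $\mathbb T$. A *plant* is a real-rational $p\times m$ matrix $G$, a *controller* is a real-rational $m\times p$ matrix $C$, and $q=m+p$. Neither order is bounded. The controller *stabilizes* the plant if

$$T(G,C)=\begin{bmatrix}I\\G\end{bmatrix}(I+CG)^{-1}\begin{bmatrix}I&C\end{bmatrix}$$

exists and is stable. Loop-shaping weights can be absorbed in $G$.

**Definition 1** Put $b(G,C)=1/\|T(G,C)\|_\infty$ if $C$ stabilizes $G$, and $b(G,C)=0$ otherwise. A *profile* is a nonincreasing 1-Lipschitz function $\varphi:[0,1]\to[0,1]$. The *cost* of $C$ is $f_C(G)=\varphi(b(G,C))$, and $\mathcal F$ is the class of the costs of all controllers.

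The main profiles are

$$\varphi_\beta(b)=\frac1{1+\max\{b,\beta\}},\qquad 0\le\beta\le\tfrac12 .$$

For $\beta=0$, the cost is $\|T\|_\infty/(1+\|T\|_\infty)$ on stable loops and 1 on unstable ones, which is the normalization used in [1]. For $\beta>0$, the norm is first clipped at $1/\beta$.

Let $U_G(z)=\{(u,G(z)u):u\in\mathbb C^m\}\subset\mathbb C^q$, extended to the poles of $G$ by continuity. The *gap* between two subspaces of equal dimension is the largest distance from a unit vector of one to the other. It equals the norm of the difference of their orthogonal projections.

**Definition 2** The *roughness* of a plant is

$$\lambda(G)=\sup_{\xi\ne\xi'\in\mathbb T}\frac{\operatorname{gap}(U_G(\xi),U_G(\xi'))}{|\xi-\xi'|},$$

and $\mathcal G_L=\{G:\lambda(G)\le L\}$.

Every plant, stable or not, has finite roughness. A stable plant has $\lambda(G)\le\|dG/dz\|_\infty$. The class $\mathcal G_L$ places no bound on the order or on the number of uncertain parameters.

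Let $G_1,G_2,\dots$ be independent plants with distribution $P$ and empirical measures $P_n$. Write $Pf=\int f\,dP$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. By Lemma 1 below, $\mathcal F$ is separable in the supremum norm, so suprema and approximate minimizers can be taken over a countable subclass.

**Definition 3** The *sample complexity of uniform approximation* $N(\varepsilon,\delta,L)$ is the least $n$ for which some stopping time $\tau\ge1$ satisfies

$$\mathbb P\{\tau\le n,\ \|P_\tau-P\|_{\mathcal F}<\varepsilon\}\ge1-\delta$$

for every distribution $P$ on $\mathcal G_L$.

The stopping time $\nu(\varepsilon,\delta)$ of [1] is the first $n$ of the form $2^k(\lfloor4\varepsilon^{-2}\log(4/\delta)\rfloor+1)$ with

$$\Big\|n^{-1}\sum_{j\le n}r_j\delta_{G_j}\Big\|_{\mathcal F}\le\varepsilon,$$

where the $r_j$ are independent random signs. By [1, Theorem 1], $\mathbb P\{\|P_\nu-P\|_{\mathcal F}\ge5\varepsilon\}\le\delta$.

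**Theorem 1** *Let $\varphi=\varphi_\beta$, $L\ge6$ and $\delta<1/64$, and let $\varepsilon$ be below a sufficiently small absolute constant. There are $c_1,c_2>0$, depending only on $m,p,\beta$, such that*

$$c_1\Big(\frac L{\varepsilon^{\kappa_-}}+\frac{\log(1/\delta)}{\varepsilon^2}\Big)\le N(\varepsilon,\delta,L)\le c_2\Big(\frac L{\varepsilon^{\kappa_+}}+\frac{\log(1/\delta)}{\varepsilon^2}\Big),$$

*with the following exponents.*

1. *If $\beta>0$, then $\kappa_-=\kappa_+=\max\{2,m+p-\frac12\}$.*
2. *If $\beta=0$ and $m=p=1$, then $\kappa_-=\kappa_+=3$.*
3. *If $\beta=0$ in general, then $\kappa_-=\max\{3,q-\frac12\}$ and $\kappa_+=2q-1$.*

*The upper bound is attained by $\tau=\nu(\varepsilon/5,\delta/2)$.*

The lower bounds use only stable plants of order at most 8. A bound on the plant order therefore cannot replace the bound on the roughness.

We now turn to design. For $0<\rho\le1$, define the *detuned controller* $C_\rho(z)=C(\rho z)$. It has the same order as $C$. In the variable $s$, detuning is the substitution $s\mapsto(s+\theta)/(1+\theta s)$ with $\theta=(1-\rho)/(1+\rho)$.

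**Algorithm 1** Given:

- a source of independent plants with unknown distribution $P$,
- a profile $\varphi$, and
- parameters $\varepsilon,\delta\in(0,\frac12)$.

Put $\eta=\varepsilon/10$ and $L=1$, and let $c_0$ be a sufficiently large absolute constant.

1. Enlarge the sample to size
$$n=n(L)=\Big\lceil\frac{c_0}{\varepsilon^2}\Big(q^2L\log^4\frac q\varepsilon+\log\frac1\delta\Big)\Big\rceil .$$
2. If $n^{-1}\sum_{j\le n}\min\{1,\eta\lambda(G_j)/L\}>\eta$, double $L$ and return to step 1.
3. Choose any controller $\hat C$ with $P_nf_{\hat C}\le\inf_CP_nf_C+\eta$.
4. Return $\hat C_\rho$, where $\rho=e^{-\eta/L}$.

**Theorem 2** *For every profile and every distribution $P$ of plants, Algorithm 1 terminates almost surely, and with probability at least $1-\delta$ its output satisfies*

$$Pf_{\hat C_\rho}\le\inf_CPf_C+\varepsilon .$$

*If $\mathbb E\lambda(G)\le\bar L$ with $\bar L\ge1$, then with probability at least $1-\delta$ it uses at most $n(4\bar L)$ plants.*

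No lower bound on the stability margins is assumed. If the output happens to have a pole at $z=-1$, an arbitrarily small change of $\rho$ makes it proper in $s$. Lemma 1 and the slack in the proof show that the guarantee is kept.

The next theorem shows that neither the exponent 2, the factor $L$, nor the detuning step can be improved away. It uses the profile $\varphi_*(b)=\min\{(0.9-b)_+,\,0.005\}$, a softened form of the specification $b\ge0.9$.

**Theorem 3** *Let $L,\varepsilon,\delta$ be as in Theorem 1. Suppose that, for every $P$ on $\mathcal G_L$, an algorithm returns an $\varepsilon$-optimal controller within $n$ samples with probability at least $1-\delta$. Then, with $c>0$ depending only on $m$ and $p$:*

1. *For $\varphi_0$, we have $n\ge c\,\varepsilon^{-2}\log(1/\delta)$.*
2. *For $\varphi_*$, we have $n\ge c\,\varepsilon^{-2}(L+\log(1/\delta))$.*

*Moreover, for $\varphi_*$ there is a distribution on $\mathcal G_L$ such that every sample of size at most $cL\varepsilon^{-(q-1/2)}$ has an exact empirical minimizer which is not $\varepsilon$-optimal.*

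### Comparison with Earlier Algorithms

The algorithms of [1, 2] sample controllers from a fixed family, and compete with that family outside a set of small measure. Theorem 2 competes with every linear controller. The exponents of $1/\varepsilon$ are as follows, with logarithms ignored in the last column.

| Cost | Best stopping time for uniform approximation | Algorithm 1 |
|---|---|---|
| Unclipped, scalar | $3$ | $2$ |
| Unclipped, multivariable | between $\max\{3,q-\frac12\}$ and $2q-1$ | $2$ |
| Clipped | $\max\{2,q-\frac12\}$ | $2$ |

In the first and last rows, the Rademacher rule is optimal for the task it was built for. Except for the clipped scalar cost, that task is polynomially harder than design.

## 3 Applications To Control Design

The aircraft model of [1] has one input and two outputs. Its plant is

$$\hat G(s,X)=(sI-A)^{-1}B\,HW(s),$$

where $A$ and $B\in\mathbb R^2$ depend on six Gaussian parameters $X$, which we take to be independent. The filter $HW$ is stable, with $HW(\infty)\ne0$. With the costs of Definition 1, Theorem 2 applies directly, although the parameters are unbounded. For plants of this size, the worst-case exponent in part 1 of Theorem 1 is $5/2$.

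The cost used in [1] involves only one of the four closed-loop blocks. It is $\zeta(X,C)=x/(1+x)$, with $x=\|W(I+\hat GC)^{-1}\|_\infty$, on stable loops, and 1 on unstable ones. The weight $W$ is stable and strictly proper. We leave aside the additional constraint that [1] places on the nominal plant. Once the order is freed, the choice of blocks becomes decisive.

**Theorem 4** *For the aircraft model, let $\mathcal Z$ consist of the functions $\zeta(\cdot,C)$ for all proper controllers $C$. Almost surely, for every $n$,*

$$\|P_n-P\|_{\mathcal Z}\ge1-\inf_CP\zeta(\cdot,C).$$

The design reported in [1] has cost $0.7149$ to accuracy $0.1$. At the confidence stated there, the right side therefore exceeds $0.18$, and no sample size gives uniform accuracy $0.1$. The reason is that a controller can destabilize all the sampled plants, and few others, at frequencies where $W$ is negligible. The fixed-order computation in [1] is not affected.

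## 4 Conclusions

For controllers of unrestricted order, we have found the exact sample complexity of uniform approximation for clipped costs in all dimensions, and for the unclipped cost in the scalar case. Detuning the empirical minimizer gives a design rate that is faster in every case but the clipped scalar one.

We have not determined the unclipped multivariable exponent, nor whether the logarithms in Theorem 2 are needed. Our results count plants only. Step 3 of Algorithm 1 is a nonconvex problem, for which we claim no efficient solution, and the constants have not been optimized.

## Appendix

The letter $c$ denotes positive constants that may change from line to line. They are absolute in Lemma 3 and in the proof of Theorem 2. Elsewhere they may depend on $m,p,\beta$. Besides the inequalities of Hoeffding, Bernstein and bounded differences [18], we use three known results.

**(B)** [15] Uniformly bounded, uniformly Lipschitz convex functions on a $D$-dimensional cube can be covered by $\exp(ct^{-D/2})$ supremum-norm balls of radius $t$. Here $c$ depends on the cube and the two bounds.

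**(D)** (Dudley; see [18, Ch. 5].) If a class of $[0,1]$-valued functions can be covered by $e^{H(t)}$ supremum-norm balls of radius $t$ for each $t$, then for $0<u\le\frac12$ its expected Rademacher average is at most
$$c\Big(u+n^{-1/2}\int_u^1\sqrt{1+H(t)}\,dt\Big).$$

**(L)** [19, Ch. 5] Let $\varepsilon,\delta<1/64$. Suppose that, for every distribution on $\{1,\dots,M\}\times\{\pm1\}$, a rule finds a labeling with error within $\varepsilon$ of the best, with probability at least $1-\delta$. Then it needs at least $c(M+\log(1/\delta))/\varepsilon^2$ samples. The proof averages over a prior, so it covers randomized rules.

### Detuning

For subspaces $U,V$, let $d(U,V)$ be the sine of the smallest angle between them. It is symmetric, and 1-Lipschitz in each argument with respect to the gap. If $U\oplus V=\mathbb C^q$, the projection onto $U$ along $V$ has norm $1/d(U,V)$.

For an $m\times p$ matrix $Y$, put $V[Y]=\{(-Yy,y):y\in\mathbb C^p\}$. Let $V_C(z)=V[C(z)]$, extended to poles by continuity. The first lemma is standard [11, 12].

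**Lemma 1** *We have $b(G,C)=\min_{z\in\mathbb D}d(U_G(z),V_C(z))$. If this minimum is positive, it is attained on $\mathbb T$. If $d(U_G(\xi),V_C(x\xi))>0$ for all $\xi\in\mathbb T$ and $x\in[\rho,1]$, then $C$ stabilizes $G$ if and only if $C_\rho$ does.*

**Proof:** Coprime factorizations give polynomial matrices $\Gamma,\tilde\Gamma$, of full rank everywhere, with $U_G=\operatorname{ran}\Gamma$ and $V_C=\ker\tilde\Gamma$. Then $T=\Gamma(\tilde\Gamma\Gamma)^{-1}\tilde\Gamma$ is the projection onto $U_G$ along $V_C$. Wherever $T$ has no pole, it fixes $U_G$ and annihilates $V_C$, by continuity. So its poles are exactly the zeros of $\det\tilde\Gamma\Gamma$, which are the points where $d=0$. The maximum principle now gives the first two claims. The third follows from the argument principle applied to $\det\tilde\Gamma(xz)\Gamma(z)$, $x\in[\rho,1]$. ∎

**Lemma 2** *For all $G$, $C$, $\rho$ and $\xi\in\mathbb T$,*

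$$d(U_G(\xi),V_C(\rho\xi))\ge b(G,C_\rho)\ge b(G,C)-(1-\rho)\lambda(G).$$

**Proof:** The first inequality is in Lemma 1. For the second, write $b=b(G,C)$, $\lambda=\lambda(G)$ and $T=T(G,C)$. We may assume $b>(1-\rho)\lambda$. Fix a unit vector $u\in U_G(\xi)$. The projection $I-T(z)$ has norm at most $1/b$ and annihilates $U_G(z)$, so

$$|(I-T(z))u|\le\lambda|z-\xi|/b\qquad(z\in\mathbb T).$$

The rational function $(I-T(z))u/(z-\xi)$ has no pole in $\mathbb D$. By the maximum principle, the inequality holds throughout $\mathbb D$. For $x\in[\rho,1]$ and $v\in V_C(x\xi)$, it follows that

$$|u-v|\ge b\,|T(x\xi)(u-v)|=b\,|T(x\xi)u|\ge b-(1-x)\lambda>0 .$$

By Lemma 1, $C_\rho$ stabilizes $G$, and the case $x=\rho$ bounds its margin. ∎

Let $\mathcal C_\sigma$ be the set of controllers that have $b(G,C)\ge\sigma$ for at least one plant $G$.

**Lemma 3** *For $\sigma,\rho\in(0,1)$, the set $\mathcal C_\sigma$ has a partition into at most*

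$$\exp\big(cq^2(1-\rho)^{-1}\log^2(q/\sigma)\big)$$

*classes with the following property. If $C,C'$ lie in one class, then $|b(G,C_x)-b(G,C'_x)|\le\sigma$ for all plants $G$ and all $x\le\rho$.*

**Proof:** Attach to each $C\in\mathcal C_\sigma$ one closed-loop matrix $T$ with $\|T\|_\infty\le1/\sigma$. Then $V_C(z)=\ker T(z)$ on $\mathbb D$.

The annulus $2^{-k-1}\le1-|z|\le2^{-k}$ is covered by $c2^k$ discs of the form $|z-z_0|\le(1-|z_0|)/2$. Hence $c/(1-\rho)$ such discs cover $\{|z|\le\rho\}$. On each of them, expand

$$T(z_0+(1-|z_0|)w)=\sum_kT_kw^k,\qquad\|T_k\|\le1/\sigma,\quad|w|\le\tfrac12 .$$

The terms with $k\ge D=\lceil\log_2(8/\sigma^2)\rceil$ contribute at most $\sigma/4$. Classify controllers by the real and imaginary parts of the entries of $T_0,\dots,T_{D-1}$ on all the discs, rounded to a grid of step $\sigma/(8q)$. This gives the stated number of classes.

Within a class, $\|T(z)-T'(z)\|\le\sigma$ for $|z|\le\rho$. A unit vector $v\in\ker T(z)$ is then within $\sigma$ of $v-T'(z)v\in\ker T'(z)$. So the gap between $V_C(z)$ and $V_{C'}(z)$ is at most $\sigma$, and Lemma 1 finishes the proof. ∎

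### Entropy of the cost class

Give the projective space $\mathbb{CP}^{q-1}$ the angle metric $\angle$, which is geodesic. For a nonempty closed subset $A$, put $d(U,A)=\min_{0\ne u\in U}\sin\angle(u,A)$. Write $\vee$ for the maximum. Let

$$\gamma=q-\tfrac32\quad\text{if }\beta>0,\qquad\gamma=2q-2\quad\text{if }\beta=0 .$$

**Lemma 4** *For $0<t<1$, the nonempty closed subsets of $\mathbb{CP}^{q-1}$ have a partition into at most $\exp(ct^{-\gamma})$ classes such that, within a class,*

$$|d(U,A)\vee\beta-d(U,A')\vee\beta|\le t\quad\text{for all }U .$$

**Proof:** If $\beta=0$, divide the space into $ct^{-(2q-2)}$ cells of diameter at most $t$, and record which cells meet $A$.

Let $\beta>0$. We recover the distance function from its values on finitely many hypersurfaces. In each of the $q$ affine charts $w_k=1$, take the cube on which the other coordinates have real and imaginary parts in $[-1,1]$. These cubes cover the space. Cut them into subcubes of angular diameter at most $\beta/4$, and let $\Sigma$ be the union of all their facets. The facets have dimension $2q-3$ and do not depend on $t$.

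The function

$$h_A(w)=\max\{|v^*w|:|v|=1,\ [v]\in A\}=|w|\cos\angle(w,A)$$

is convex and 1-Lipschitz. By (B), there are $\exp(ct^{-\gamma})$ classes within which $|h_A-h_{A'}|\le t\sin(\beta/4)$ on $\Sigma$. Since $|w|\ge1$ on $\Sigma$, this implies

$$\angle(w,A')\le\big(\angle(w,A)\vee\tfrac\beta4\big)+t\qquad(w\in\Sigma).\tag{1}$$

Let $u$ be any point. If $\angle(u,A)\ge\beta/2$, a shortest geodesic from $u$ to $A$ meets the boundary of the subcube of $u$ at some $w$. There $\angle(w,A)=\angle(u,A)-\angle(u,w)\ge\beta/4$, so (1) gives $\angle(u,A')\le\angle(u,A)+t$.

If $\angle(u,A)<\beta/2$, any boundary point $w$ of that subcube has $\angle(w,A)\le3\beta/4$, so (1) gives $\angle(u,A')\le\beta+t$.

In both cases, $\sin\angle(u,A')\le(\sin\angle(u,A)\vee\beta)+t$. Minimize over $u\in U$, and then exchange $A$ and $A'$. ∎

**Lemma 5** *For $\varphi=\varphi_\beta$, $L\ge1$ and $0<t<1$, the class $\mathcal F$ restricted to $\mathcal G_L$ can be covered by $\exp(cLt^{-1-\gamma})$ supremum-norm balls of radius $5t$.*

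**Proof:** Put $\rho=1-t/L$ and

$$e(G,C)=\min\{d(U_G(\xi),V_C(x\xi)):\xi\in\mathbb T,\ \rho\le x\le1\}.$$

For $G\in\mathcal G_L$,

$$b(G,C)-t\le\min\{b(G,C_\rho),e(G,C)\}\le b(G,C).\tag{2}$$

The left inequality is Lemma 2. If the middle term is positive, Lemma 1 shows that $C$ stabilizes $G$ and that $b(G,C)\ge e(G,C)$. This proves the right inequality.

Divide the annulus $\rho\le|z|\le1$ into $\lceil2\pi L/t\rceil$ equal closed sectors $Z_j$, and choose $\xi_j\in Z_j\cap\mathbb T$. Let $A_j(C)$ be the set of complex lines contained in $V_C(z)$ for some $z\in Z_j$. Since $\lambda(G)\le L$,

$$\big|e(G,C)-\min_jd(U_G(\xi_j),A_j(C))\big|\le t.\tag{3}$$

The controllers outside $\mathcal C_t$ have $b<t$ on every plant, so one ball covers their costs. Classify the others by Lemma 3 with $\sigma=t$, and by Lemma 4 applied to each $A_j(C)$. By (2) and (3), $b(G,C)\vee\beta$ varies by at most $5t$ within a class. The logarithm of the number of classes is at most

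$$c(L/t)\big(\log^2(q/t)+t^{-\gamma}\big)\le cLt^{-1-\gamma}.\qquad∎$$

### Shattered families of plants

The points $\xi_x=(\mathrm i+x)/(1+\mathrm ix)$, $x\in[-1,1]$, fill the upper half of $\mathbb T$. For $|t|\le\frac12$ and $h>0$, put

$$\mu_t(z)=\frac{z-t}{1-tz},\qquad g_{t,h}(z)=\frac h{h+1+\mu_t(z)^2}.$$

On $\mathbb D$ we have $|\mu_t'|\le3$ and $\operatorname{Re}(1+\mu_t^2)\ge0$. Also $\mu_t(\xi_x)=\xi_y$ with $y=(x-t)/(1-xt)$, and $|1+\xi_y^2|=4|y|/(1+y^2)\ge|x-t|$. Therefore

$$g_{t,h}(\xi_t)=1,\qquad|g_{t,h}-\tfrac12|\le\tfrac12,\qquad|g_{t,h}'|\le\frac6h,\qquad|g_{t,h}(\xi_x)|\le\frac h{|x-t|}.\tag{4}$$

As $h\to0$, $g_{t,h}$ tends to zero uniformly on $\mathbb D$ away from $\xi_t$ and $\bar\xi_t$.

We also use the polynomials

$$\Phi_D(w)=\Big(\sum_{k=1}^Dw^k/k\Big)\Big/\sum_{k=1}^D1/k,$$

which fix 0 and 1. On $\mathbb D$, the numerator has bounded imaginary part and real part bounded below, uniformly in $D$ [20]. So $\Phi_D(\mathbb D)$ lies in any given neighborhood of $[0,1]$ once $D$ is large.

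**Lemma 6** *Fix finitely many plants, finitely many $t_j\in[-\frac12,\frac12]$, and continuous paths $Y_j:[0,1]\to\mathbb C^{m\times p}$ with $Y_j(0)=0$. Put $d_j(G,x)=d(U_G(\xi_{t_j}),V[Y_j(x)])$. For each $\theta>0$, there is a controller $C$ such that all the given plants satisfy*

$$\min\Big\{b(G,0),\ \min_{j,x}d_j(G,x)\Big\}-\theta\le b(G,C)\le\min_jd_j(G,1)+\theta .$$

**Proof:** By continuity and the Weierstrass theorem, we may assume that the $t_j$ are distinct and the $Y_j$ are polynomials. Fix a large $D$ and set

$$F_j(z)=\frac{1-\mathrm i\mu_{t_j}(z)}2\,Y_j\big(\Phi_D(g_{t_j,h}(z))\big),\qquad C(z)=\sum_j\Big(F_j(z)+\overline{F_j(\bar z)}\Big).$$

This controller is real-rational. The first factor of $F_j$ equals 1 at $\xi_{t_j}$ and 0 at $\bar\xi_{t_j}$, and the second is bounded independently of $h$. So, as $h\to0$, $F_j\to0$ uniformly on $\mathbb D$ outside any neighborhood of $\xi_{t_j}$.

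For large $D$ and small $h$, the following therefore hold to any prescribed precision. First, $C(\xi_{t_j})$ is near $Y_j(1)$. Second, at each $z$ in the upper half of $\mathbb D$, either $C(z)$ is near 0, or $z$ is near some $\xi_{t_j}$ and $C(z)$ is near a point of the path $Y_j$. The lower half follows by conjugation. Now apply Lemma 1. ∎

Let $\chi(x)=(1-x^2)/(1+x^2)$, so that $\chi(1/\sqrt{19})=0.9$.

**Lemma 7** *If $U$ is the graph of a matrix $F$, and $\|F\|,\|Y\|\le1$, then*

$$d(U,V[Y])\ge\chi(\|F-Y^*\|/2),$$

*with equality when $Y^*=-F$.*

**Proof:** For unit vectors $u,y$, let $x=|y^*(F-Y^*)u|/2$, so that $x\le(|Fu|+|Yy|)/2$. The cosine of the angle between $(u,Fu)$ and $(-Yy,y)$ is

$$\frac{2x}{\sqrt{(1+|Fu|^2)(1+|Yy|^2)}}\le\frac{2x}{1+x^2},$$

because $\log(1+x^2)$ is convex and increasing on $[0,1]$. So the sine is at least $\chi(x)$. When $Y^*=-F$, the top singular vectors give equality. ∎

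Say that a finite set of plants is *shattered between $u<v$* if, for every subset $S$, some controller has $b\le u$ on $S$ and $b\ge v$ off $S$.

**Lemma 8** *Let $L\ge6$ and $0<\eta\le1/10$. Then $\mathcal G_L$ contains*

*(a) at least $cL\eta^{-(q-1/2)}$ plants shattered between $0.9-\eta/30$ and $0.9$;*

*(b) at least $cL\eta^{-3}$ plants shattered between $\eta/400$ and $\eta/200$.*

**Proof:** Put $h=6\eta/L$. Let $t$ run over a grid of step $5h$ in $[-\frac12,\frac12]$ with at least $L/(30\eta)$ points. By (4), $|g_{t,h}(\xi_{t'})|\le1/5$ for distinct grid points $t,t'$.

(a) The complex $p\times m$ matrices of rank one and norm one form a manifold of real dimension $2q-3$. Choose $c\eta^{-(q-3/2)}$ of them at mutual Frobenius distance at least $\sqrt{2\eta}$. Define $\alpha$ by $\alpha(1-\eta/5)=1/\sqrt{19}$. For each grid point $t$ and each chosen matrix $E$, let

$$G_{t,E}=\alpha(1-\eta+\eta g_{t,h})\Big[\Big(\frac{1-\mathrm i\mu_t}2\Big)^2E+\Big(\frac{1+\mathrm i\mu_t}2\Big)^2\bar E\Big].$$

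This plant is real-rational and stable, and $G_{t,E}(\xi_t)=\alpha E$. The bracket has norm at most $(1+|\mu_t|^2)/2\le1$ and derivative at most 6. Hence $\|G_{t,E}\|_\infty\le\alpha$ and $\lambda(G_{t,E})\le\alpha(6+L)\le L$.

Given $S$, apply Lemma 6 with the path $Y(x)=-x\alpha E^*$ at $t$, for each $(t,E)\in S$. By Lemma 7, the plant $G_{t,E}$ has $d=\chi(\alpha)$ at the end of its own path. Since $\alpha-1/\sqrt{19}\ge0.045\eta$, and $\chi'\le-0.8$ between these two points, we have $\chi(\alpha)<0.9-\eta/30$.

Every other plant $G=G_{t',E'}$ satisfies

$$\|G(\xi_t)+x\alpha E\|\le\alpha(2-\eta/2)\qquad(0\le x\le1).$$

For $t'\ne t$, this holds because $\|G(\xi_t)\|\le\alpha(1-4\eta/5)$. For $t'=t$, it follows from convexity in $x$ and $\|E+E'\|\le\sqrt{4-2\eta}$. Lemma 7 then gives $d\ge\chi(\alpha(1-\eta/4))>0.9$ along the path, and also $b(G,0)\ge\chi(\alpha/2)>0.9$. A small $\theta$ in Lemma 6 proves (a).

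(b) It suffices to treat scalar loops, since placing a scalar plant and controller in the upper left corners of zero matrices preserves $b$. Take

$$G_{t,x,y}(z)=x+yz+\tfrac\eta2g_{t,h}(z),\qquad x,y\in[1,2]\cap\eta\mathbb Z .$$

These plants have $|G|\le5$ on $\mathbb D$ and $\lambda(G)\le2+L/2\le L$.

Fix one of them, and let $w_0=x+\eta/2+y\xi_t$ be its value at $\xi_t$. The value of any $G_{t',x',y'}$ at $\xi_t$ is within $\eta/10$ of the horizontal line of height $y'\operatorname{Im}\xi_t$. These lines are at least $3\eta/5$ apart. For the other plants with $y'=y$, the real part of the value differs from that of $w_0$ by at least $2\eta/5$.

Let $w$ travel from infinity along the horizontal line of height $(y+\eta/2)\operatorname{Im}\xi_t$, and then vertically down to $w_0$. It avoids 0 and stays at distance at least $\eta/5$ from the values of all the other plants. The path $Y=-1/w$ starts at 0, and along it

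$$d(U_G(\xi_t),V[Y])=\frac{|G(\xi_t)-w|}{\sqrt{(1+|G(\xi_t)|^2)(1+|w|^2)}} .$$

For the chosen plant, this vanishes at the end of the path. For every other plant, it is at least $(\eta/5)/(6(6+\eta/5))>\eta/200$ throughout. Also $b(G,0)\ge1/6$. Apply Lemma 6 with one such path for each plant in $S$. ∎

### Proofs of the theorems

**Proof of Theorem 1:** The exponent $1+\gamma$ is either $3/2$ or larger than 2, and $\kappa_+=\max\{2,1+\gamma\}$. Apply Lemma 5 and (D), with $u$ a small multiple of $\varepsilon$. The expected Rademacher average is then at most $\varepsilon/10$ for $n\ge cL\varepsilon^{-\kappa_+}$. If also $n\ge c\varepsilon^{-2}\log(1/\delta)$, the bounded differences inequality shows that the average is at most $\varepsilon/5$ with probability at least $1-\delta/2$. Taking the first such $n$ in the doubling sequence and using [1, Theorem 1] proves the upper bound.

For the lower bound, let $P$ be supported on $M$ plants shattered between $u<v$, and put $\Delta=\varphi(u)-\varphi(v)$. Let $S$ be the set of plants to which $P$ gives more mass than $P_n$ does. The controller associated with $S$ shows that

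$$\|P_n-P\|_{\mathcal F}\ge\Delta\,\|P_n-P\|_{TV}.\tag{5}$$

We have $\Delta\ge\eta/1600$ in Lemma 8(a), and also in Lemma 8(b) when $\beta=0$. Take $\eta=3200\varepsilon$ and $P$ uniform. Every sample of size $n\le M/2$ has $\|P_n-P\|_{TV}\ge\frac12$, and hence $\|P_n-P\|_{\mathcal F}\ge\varepsilon$. So $N>M/2$, which gives the terms $L\varepsilon^{-(q-1/2)}$ and, for $\beta=0$, $L\varepsilon^{-3}$.

Finally, take $\eta=1/10$ in Lemma 8(a), so that $M\ge L/3\ge2$. By (5), $P_\tau$ estimates every distribution on these plants to within $c\varepsilon$ in total variation. Grouping the plants in pairs, this solves the problem in (L) on $\lfloor M/2\rfloor$ points with accuracy $2c\varepsilon$. Hence $N\ge c(L+\log(1/\delta))/\varepsilon^2$. ∎

**Proof of Theorem 2:** We chain along successive detunings. After a shift, the increments are nonnegative, and at an empirical minimizer they have small means. They therefore have small variances.

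Fix a stage $L$ and put $n=n(L)$, $\Lambda=\log(q/\varepsilon)$, $K=\lceil\log_2(1/\eta)\rceil$ and $\sigma=\eta/(4K+4)$. For $0\le k\le K$, let

$$\eta_k=2^k\eta,\qquad\rho_k=e^{-\eta_k/L},\qquad\ell_k(G)=\min\{1,\eta_k\lambda(G)/L\}.$$

For a controller $C$, write $f_k$ for the cost of $C_{\rho_k}$. Since $\rho_{k+1}=\rho_k^2$, Lemma 2 gives

$$f_k\le f_C+\ell_k,\qquad f_{k+1}\le f_k+\ell_k.\tag{6}$$

So the functions $u_k=f_k+\ell_k-f_{k+1}$ for $k<K$, and $u_K=f_K$, take values in $[0,2]$. They satisfy

$$f_0=\sum_{k\le K}u_k-\sum_{k<K}\ell_k.\tag{7}$$

We have $1-\rho_k\ge\eta_k/(3L)$. By Lemma 3, the functions $u_k$ arising from $C\in\mathcal C_\sigma$ are uniformly within $2\sigma$ of a fixed set of at most $e^{H_k}$ of them, where $H_k=cq^2L\Lambda^2/\eta_k$.

For a fixed $[0,2]$-valued function $u$, the variance is at most $2Pu$. Bernstein's inequality gives $|(P-P_n)u|\le2\sqrt{xPu/n}+4x/(3n)$ with probability at least $1-2e^{-x}$. Substituting $Pu\le P_nu+|(P-P_n)u|$ and solving gives

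$$|(P-P_n)u|\le4\sqrt{xP_nu/n}+7x/n.\tag{8}$$

Apply (8) to $\ell_k$ and to all the representatives at level $k$, with

$$x=x_k=H_k+\log\frac{16L(K+1)}\delta\le c\Big(\frac{q^2L\Lambda^2}{\eta_k}+\log\frac1\delta\Big).$$

The total failure probability is at most $\delta/(4L)$. Fix also $C^\circ$ with $Pf_{C^\circ}\le\inf_CPf_C+\eta$. By Hoeffding's inequality, $P_nf_{C^\circ}\le Pf_{C^\circ}+\eta$ except with probability $\delta/(4L)$. Summing over $L=1,2,4,\dots$, all these inequalities hold at all stages with probability at least $1-\delta$.

Work on this event, at the stage where the algorithm stops, and take $C=\hat C$. Step 2 and $\ell_k\le2^k\ell_0$ give $P_n\ell_k\le\eta_k$. By (6), $P_nf_k\le P_nf_{\hat C}+\eta_k$. By step 3, $P_nf_{k+1}\ge P_nf_{\hat C}-\eta$. Hence

$$P_nu_k\le3\eta_k\qquad(k<K).$$

The same bound holds for $k=K$, because $\eta_K\ge1$.

If $\hat C\in\mathcal C_\sigma$, the representative of $u_k$ thus has empirical mean at most $4\eta_k$. By (7) and (8),

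$$|(P-P_n)f_0|\le4\sigma(K+1)+2\sum_{k\le K}\Big(8\sqrt{\frac{x_k\eta_k}n}+\frac{7x_k}n\Big).$$

Since $K\le c\Lambda$ and the $\eta_k$ form a geometric sequence, the sum is at most a constant times

$$\Lambda^2\sqrt{\frac{q^2L}n}+\sqrt{\frac{\log(1/\delta)}n}+\frac{q^2L\Lambda^2}{\eta n}+\frac{K\log(1/\delta)}n\le\frac{c\,\varepsilon}{\sqrt{c_0}} .$$

For large $c_0$, we obtain $Pf_0\le P_nf_0+2\eta\le P_nf_{\hat C}+3\eta$. If instead $\hat C\notin\mathcal C_\sigma$, then $Pf_0\le\varphi(0)\le P_nf_{\hat C}+\sigma$. In both cases,

$$Pf_0\le P_nf_{C^\circ}+4\eta\le\inf_CPf_C+6\eta .$$

This proves the guarantee, since $f_0$ is the cost of the output.

At any stage with $P\ell_0\le\eta/2$, Hoeffding's inequality bounds the probability of continuing by $e^{-n\eta^2/2}\le\delta/L$. This condition holds for all large $L$, by dominated convergence. If $\mathbb E\lambda\le\bar L$, it holds for all $L\ge2\bar L$. Both claims about the sample size follow. ∎

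**Proof of Theorem 3:** Scalar plants and controllers below are placed in the upper left corners of zero matrices.

*Part 1.* The plants $G^{(1)}=0$ and $G^{(2)}=(z^2-\frac14)/z$ have roughness at most $5/4$. No controller stabilizes both, by the parity argument of [21]. Indeed, a controller stabilizing $G^{(1)}$ is stable, and then the characteristic function $z+C_{11}(z)(z^2-\frac14)$ changes sign on $[-\frac12,\frac12]$.

Each plant alone is stabilizable, so $\Delta_k=1-\inf_Cf_C(G^{(k)})>0$. Give the two plants masses $\pi$ and $1-\pi$. The infimum of the expected cost is $1-\pi\Delta_1$ among controllers that stabilize $G^{(1)}$, and $1-(1-\pi)\Delta_2$ among the others. For $\pi=(\Delta_2\pm2\varepsilon)/(\Delta_1+\Delta_2)$, an $\varepsilon$-optimal controller therefore reveals the sign. Distinguishing these two Bernoulli distributions requires $c\varepsilon^{-2}\log(1/\delta)$ samples.

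*Part 2.* Put $h=6/L$, and let $t$ run over a grid of step $50h$ in $[-\frac12,\frac12]$ with $M\ge L/300$ points. By (4), the plants $G_t^\pm=\pm\frac12g_{t,h}^2$ belong to $\mathcal G_L$.

First, every controller has the maximal cost $0.005$ on at least one plant of each pair. At $\xi_t$, the two graphs are hyperplanes in a space of dimension $m+1$, and their unit normals have inner product $3/5$. The subspace $V_C(\xi_t)$ contains a unit vector of that space. Its squared distances to the two graphs sum to at most $8/5$. So one of the two margins is at most $2/\sqrt5<0.895$.

Second, for any signs $y_t$, the controller $C=\frac1{20}\sum_ty_tg_{t,h}^2$ has cost zero on all the plants $G_t^{y_t}$. To check this, note that if $|w-\frac12|\le\frac12$ and $a=\sin^2(\arg w)$, then

$$|w^2-\bar w^2/10|^2\le(1-a)^2(0.81+1.6a)\le0.81 .$$

At any $\xi_x$, (4) shows that the sum of $|g_{t,h}|^2$ over all grid points except the one nearest to $x$ is at most $\pi^2/2500<0.004$. Hence $|G_t^{y_t}-\bar C|<0.451$ on $\mathbb T$, whether or not $t$ is that nearest point. The loop is stable by the small gain theorem, and Lemma 7 gives $b\ge\chi(0.2255)>0.9$.

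Given a controller, label each $t$ so that the plant with the opposite sign has maximal cost. The expected cost is then at least $0.005$ times the error of this labeling. By the second observation, the optimal cost is at most $0.005$ times the smallest error. An $\varepsilon$-optimal controller thus yields a $200\varepsilon$-optimal labeling, and (L) applies.

*The last claim.* Let $P$ be uniform on the $M$ plants of Lemma 8(a), with $\eta=100\varepsilon$. The choice $S=\emptyset$ shows that the optimal cost is zero. For $n\le M/2$, let $S$ be the set of unsampled plants. Its controller has empirical cost zero and expected cost at least $\eta/60>\varepsilon$. ∎

**Proof of Theorem 4:** We work in the variable $s$. We have $\hat G(s,X)=v(X)/s+O(s^{-2})$, where $v(X)=HW(\infty)B$ has a density on $\mathbb R^2$. Almost surely, all the vectors $v_j=v(X_j)$ are nonzero. Fix a proper controller $C_0$ and $\theta>0$.

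For $j\le n$, choose a complex row vector $k_j$ with $k_jv_j=-1$ and $\operatorname{Im}k_j\ne0$. Choose a stable proper real-rational row $K_j(s)$ with $K_j(\mathrm ij)=k_j$. There is a compact set $\mathcal V$ with $P\{v(X)\in\mathcal V\}\ge1-\theta$, on which no $\operatorname{Im}(k_jv)$ vanishes. For large $D$, the numbers $1+2\Phi_D(w)k_jv$, with $w\in\mathbb D$ and $v\in\mathcal V$, are then bounded away from zero. Put

$$Q(s)=2\sum_{j\le n}\Phi_D\Big(\frac{hs}{s^2+hs+j^2}\Big)K_j(s).$$

This row is stable and vanishes at 0 and at infinity. On the closed right half plane, the argument of $\Phi_D$ lies in $\mathbb D$, and as $h\to0$ it tends to zero uniformly away from $\pm\mathrm ij$. So for small $h$, $1+Q(s)v$ is bounded away from zero on that half plane, for all $v\in\mathcal V$.

On the other hand,

$$1+Q(\mathrm ij+hx)v_j\to1-2\Phi_D\big(1/(1+2x)\big)$$

locally uniformly in $\operatorname{Re}x>0$, and the limit has a positive zero. By Hurwitz's theorem, for small $h$ each $1+Qv_j$ has a zero in the open right half plane. Fix such an $h$.

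Consider the proper controllers $C_\Omega(s)=C_0(s)+sQ(s/\Omega)$ as $\Omega\to\infty$. The functions $1+C_\Omega(\Omega s)\hat G(\Omega s,X_j)$ converge to $1+Q(s)v_j$ locally uniformly in $\operatorname{Re}s>0$. By Hurwitz's theorem again, all the sampled loops are unstable for large $\Omega$. Thus $P_n\zeta(\cdot,C_\Omega)=1$.

Now fix $X$ with $v(X)\in\mathcal V$ whose plant is stabilized by $C_0$. Split the closed right half plane at a large radius $R$.

- For $|s|\ge R$, uniformly in $\Omega$, we have $C_\Omega\hat G=Q(s/\Omega)v(X)+O(1/R)$, and $\hat GC_\Omega$ is bounded. The loop has no poles there. Its sensitivity $I-\hat GC_\Omega/(1+C_\Omega\hat G)$ is bounded, so the weighted sensitivity is $O(1/R)$.
- For $|s|\le R$, $C_\Omega-C_0\to0$ uniformly, and so $V_{C_\Omega}\to V_{C_0}$ uniformly in the gap. The closed-loop projection has no poles there for large $\Omega$, and converges uniformly to that of $C_0$.

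Letting $\Omega\to\infty$ and then $R\to\infty$ gives $\limsup\zeta(X,C_\Omega)\le\zeta(X,C_0)$. The same inequality is trivial if $C_0$ does not stabilize the plant. By Fatou's lemma,

$$\limsup_{\Omega\to\infty}P\zeta(\cdot,C_\Omega)\le P\zeta(\cdot,C_0)+\theta .$$

Hence $\|P_n-P\|_{\mathcal Z}\ge1-P\zeta(\cdot,C_0)-\theta$, where $C_0$ and $\theta$ were arbitrary. ∎
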